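\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse Online Regret via the Perceptron Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Langford, Li and Zhang for truncated gradient. The proof has three features:
\begin{enumerate}
\item It gives the whole theorem, with the original constants, for every threshold and every gravity sequence.
\item It bounds the learner and the comparator separately, as in the Perceptron convergence proof. No optimality condition, three-point identity or convex conjugate is needed.
\item It asks less of the algorithm. The same argument covers dual averaging and the cumulative penalty method, for which the one-step inequality behind the original proof is false.
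\end{enumerate}
\end{abstract}

\section{Introduction}

Our subject is the price of sparsity in online learning. Truncated gradient \cite{LLZ} follows each gradient step by pulling the small weights toward zero. The main theorem of \cite{LLZ} says that the regret bound of gradient descent survives this change, once the learner and the comparator are both charged an $L_1$ penalty on the affected coordinates. This paper derives the theorem from two facts that can be read off the algorithm:
\begin{enumerate}
\item A weight that is pulled by $a$ and stays nonzero loses $a$ in magnitude. This pays for the learner's penalty.
\item A weight that is pulled by $a$ moves by at most $a$. This is paid for by the comparator's penalty.
\end{enumerate}

\subsection{What Other Proofs Do}

The original proof \cite[Appendix A]{LLZ} follows the squared distance from the weights to the comparator. It expands this distance across the truncation step by the three-point identity. It then controls the cross term, using an exact formula for the inner product of the new weights with the truncation move, and expands the distance again across the gradient step.

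The usual modern route regards truncation as a proximal step \cite{DS09,COMID}; a concise version with time-varying penalties is in \cite{JGS}. One freezes the set of truncated coordinates and checks that the new weights solve a penalized minimization problem. One then combines the optimality condition of that problem with the three-point identity and Young's inequality. Written out in full, this has the ingredients of the original proof together with the variational description of the update. A third route first rewrites the update as an instance of follow-the-regularized-leader \cite{McM10,McM17}. These frameworks handle many other penalties and geometries, which we do not attempt to do.

\subsection{What This Proof Does}

We follow the squared norm of the weights, which does not involve the comparator, and the inner product of the weights with the comparator, which is linear in the weights. Each of the two facts above controls one of these quantities, so there is no cross term to estimate. The two quantities meet once, after the last round. The complete proof is in Appendix~\ref{app:proof} and relies on no outside result.

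The plan of following these two quantities is Novikoff's \cite{Nov62}. The closest regret argument we know is that of Streeter and McMahan \cite[Lemma 2 and the remark after its proof]{SM12}, who treat plain gradient descent in this way. Orabona, Crammer and Cesa-Bianchi \cite[Lemma 1]{OCC} use a related two-sided estimate, based on convex conjugates, for dual averaging. What we add is the observation that truncation respects each half of the argument separately, and that the two penalties in the theorem are exactly what the two halves produce. The original proof is already elementary, so the saving is in steps and ingredients rather than in pages.

\section{Gradient Descent without Truncation}\label{sec:gd}

In round $i=1,\ldots,T$ the learner holds weights $w_i\in\mathbb{R}^d$, receives an arbitrary example $z_i$, and suffers the loss $L(w_i,z_i)$. We always start from $w_1=0$. Fix a learning rate $\eta>0$ and write
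\[
h_i=\nabla_1L(w_i,z_i),\qquad v_i=w_i-\eta h_i ,
\]
where $\nabla_1L$ is a subgradient in the first argument. Superscripts denote coordinates, and $\|\cdot\|$ is the Euclidean norm.

Plain gradient descent takes $w_{i+1}=v_i$. For any comparator $\bar w$, adding up the increments of $\|w_i\|^2$ and of $\ip{\bar w}{w_i}$ gives
\begin{equation}\label{eq:gd}
\sum_{i=1}^T\ip{h_i}{w_i}=\frac{\eta}{2}\sum_{i=1}^T\|h_i\|^2-\frac{\|w_{T+1}\|^2}{2\eta},
\qquad
\sum_{i=1}^T\ip{h_i}{\bar w}=-\frac{\ip{\bar w}{w_{T+1}}}{\eta}.
\end{equation}
Subtracting and completing the square gives the standard regret bound, as in \cite{SM12}. With truncation, each identity becomes an inequality in the useful direction.

\section{Gradient Descent with Truncation}

\subsection{The Update Rule}

Fix a threshold $\theta\in[0,\infty]$ and gravity parameters $g_i\ge0$. Truncated gradient is the rule
\begin{equation}\label{eq:tg}
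w_{i+1}^j=T_1(v_i^j,\eta g_i,\theta),\qquad
T_1(v,\alpha,\theta)=
\begin{cases}
\max(0,v-\alpha)&\text{if }0\le v\le\theta,\\
\min(0,v+\alpha)&\text{if }-\theta\le v\le0,\\
v&\text{if }|v|>\theta .
\end{cases}
\end{equation}
The penalty charged to a vector $u$ in round $i$ is
\[
P_i(u)=g_i\sum_{j=1}^d|u^j|\,I(|w_{i+1}^j|\le\theta),
\]
where $I$ is the indicator function. In \cite{LLZ} this is written $g_i\|u\cdot I(|w_{i+1}|\le\theta)\|_1$. For $\theta=\infty$ it is $g_i\|u\|_1$.

\subsection{The Regret Bound}

The hypothesis on the loss is that of \cite{LLZ}.

\begin{assumption}\label{as:loss}
The loss $L(w,z)$ is convex in $w$, and for some $A,B\ge0$ the bound $\|\nabla_1L(w,z)\|^2\le A\,L(w,z)+B$ holds for all $w$ and $z$.
\end{assumption}

For linear prediction with inputs of norm at most $C$, one can take $(A,B)=(0,C^2)$ for the hinge and logistic losses, and $(A,B)=(4C^2,0)$ for the square loss.

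\begin{thm}[Sparse Online Regret; Langford, Li and Zhang]\label{thm:main}
Under Assumption~\ref{as:loss}, rule \eqref{eq:tg} with $w_1=0$ and $\eta>0$ satisfies, for every $\bar w\in\mathbb{R}^d$,
\begin{equation}\label{eq:main}
\frac1T\sum_{i=1}^T\Big[(1-0.5A\eta)L(w_i,z_i)+P_i(w_{i+1})\Big]
\le\frac{\eta}{2}B+\frac{\|\bar w\|^2}{2\eta T}
+\frac1T\sum_{i=1}^T\Big[L(\bar w,z_i)+P_i(\bar w)\Big].
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:proof}. This is Theorem 3.1 of the arXiv version of \cite{LLZ}, with the factor $1-0.5A\eta$ moved inside the sum. The statement printed there points to the rule with $\theta=\infty$ and omits the absolute values inside the indicators. Its proof treats the general rule and includes them, and it is this general form that we prove. Nothing is assumed about the sign of $1-0.5A\eta$. The $g_i$ need not be constant or monotone, so truncating only every $K$-th round is included.

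\subsection{Delayed Truncation}\label{sec:delay}

The original and proximal proofs add up a one-step inequality, which for linear losses reads
\begin{equation}\label{eq:onestep}
\ip{h_i}{w_i-\bar w}+P_i(w_{i+1})-P_i(\bar w)
\le\frac{\eta}{2}\|h_i\|^2+\frac{\|\bar w-w_i\|^2-\|\bar w-w_{i+1}\|^2}{2\eta}.
\end{equation}
For rule \eqref{eq:tg} this can be recovered from Lemma~\ref{lem:pull}. Our argument does not depend on it, however, because the comparator's half needs only the \emph{total} displacement caused by truncation. This subsection makes that precise; it is not used in the proof of Theorem~\ref{thm:main}.

Take $\theta=\infty$, and let
\[
G_i=\eta\sum_{k\le i}g_k,\qquad
q_i=\sum_{k\le i}(w_{k+1}-v_k)=w_{i+1}+\eta\sum_{k\le i}h_k ,
\]
with $G_0=0$ and $q_0=0$. The total displacement $q_i$ is the quantity stored by the algorithm of \cite{TTA}. Up to scaling, it is also the sum of past penalty subgradients in \cite{McM10}.

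\begin{thm}\label{thm:delay}
Under Assumption~\ref{as:loss}, let $w_1=0,w_2,\ldots,w_{T+1}$ be any sequence such that
\begin{enumerate}
\item[(a)] $|w_{i+1}^j|\le\max(0,|v_i^j|-\eta g_i)$ for all $i\le T$ and all $j$;
\item[(b)] $|q_T^j|\le G_T$ for all $j$.
\end{enumerate}
Then \eqref{eq:main} holds for every $\bar w$, with $P_i(u)=g_i\|u\|_1$.
\end{thm}

\begin{proof}
By (a), either $w_{i+1}^j=0$ or $|v_i^j|\ge|w_{i+1}^j|+\eta g_i$. In both cases $2\eta g_i|w_{i+1}^j|\le(v_i^j)^2-(w_{i+1}^j)^2$, and summing over $j$ and $i$ gives inequality \eqref{eq:learner} of the appendix. By (b), $G_T\|\bar w\|_1\ge-\ip{\bar w}{q_T}$, which is \eqref{eq:comparator}. The appendix derives \eqref{eq:main} from these two inequalities and Assumption~\ref{as:loss} alone.
\end{proof}

Two known algorithms meet these conditions when run with a constant learning rate. We describe them on one coordinate and drop the superscript.
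\begin{itemize}
\item \emph{Cumulative penalty} \cite{TTA} sets $w_{i+1}=T_1(v_i,s_i,\infty)$ with $s_i=G_i+\mathrm{sgn}(v_i)\,q_{i-1}$. Suppose inductively that $|q_{i-1}|\le G_{i-1}$. Then $s_i\ge\eta g_i$, which gives (a). If $v_i>0$, then $q_i=q_{i-1}-\min(v_i,s_i)$ lies in $[-G_i,q_{i-1}]$. The case $v_i<0$ is symmetric, and $q_i=q_{i-1}$ if $v_i=0$. Hence $|q_i|\le G_i$, which completes the induction and gives (b).
\item \emph{Regularized dual averaging} \cite{Xiao} sets $w_{i+1}=T_1(-\eta\sum_{k\le i}h_k,G_i,\infty)$. Thus $|q_i|\le G_i$ for every $i$, which gives (b). The first argument of $T_1$ equals $v_i-q_{i-1}$, whose magnitude is at most $|v_i|+G_{i-1}$. This gives (a).
\end{itemize}
Bounds of this kind for dual averaging are well known \cite{Xiao,McM10,OCC}. We are not aware of an earlier one for the cumulative penalty method.

Both algorithms violate \eqref{eq:onestep}. Take $d=1$, $\eta=g_1=g_2=1$, and linear losses with slopes $h_1=0$ and $h_2=-2$. Both produce $w_1=w_2=w_3=0$. For $i=2$ and $\bar w=3$, the left side of \eqref{eq:onestep} is $3$ and the right side is $2$.

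\section{Conclusion}

The regret bound for truncated gradient is a Perceptron argument. The squared norm removed by truncation covers the learner's penalty, and the comparator's penalty covers the displacement. Keeping the two accounts apart removes the main computation from the earlier proofs, and it shows that shrinkage left unused in one round may be applied later without changing the bound.

\begin{thebibliography}{99}

\bibitem{COMID}
J.~Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari.
Composite objective mirror descent.
In \emph{COLT}, pages 14--26, 2010.

\bibitem{DS09}
J.~Duchi and Y.~Singer.
Efficient online and batch learning using forward backward splitting.
\emph{Journal of Machine Learning Research}, 10:2899--2934, 2009.

\bibitem{JGS}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds.
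In \emph{ALT}, 2017. arXiv:1709.02726.

\bibitem{LLZ}
J.~Langford, L.~Li, and T.~Zhang.
Sparse online learning via truncated gradient.
\emph{Journal of Machine Learning Research}, 10:777--801, 2009.
Numbering follows arXiv:0806.4686.

\bibitem{McM10}
H.~B. McMahan.
A unified view of regularized dual averaging and mirror descent with implicit updates.
arXiv:1009.3240, 2010.

\bibitem{McM17}
H.~B. McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1403.3465.

\bibitem{Nov62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, volume 12, pages 615--622, 1962.

\bibitem{OCC}
F.~Orabona, K.~Crammer, and N.~Cesa-Bianchi.
A generalized online mirror descent with applications to classification and regression.
\emph{Machine Learning}, 99, 2015. arXiv:1304.2994.

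\bibitem{SM12}
M.~Streeter and H.~B. McMahan.
No-regret algorithms for unconstrained online convex optimization.
In \emph{NIPS}, 2012. arXiv:1211.2260.

\bibitem{TTA}
Y.~Tsuruoka, J.~Tsujii, and S.~Ananiadou.
Stochastic gradient descent training for L1-regularized log-linear models with cumulative penalty.
In \emph{ACL-IJCNLP}, pages 477--485, 2009.

\bibitem{Xiao}
L.~Xiao.
Dual averaging methods for regularized stochastic learning and online optimization.
\emph{Journal of Machine Learning Research}, 11:2543--2596, 2010.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first put the two facts from the introduction into symbols.

\begin{lemma}\label{lem:pull}
In every round of rule \eqref{eq:tg}, and for every $\bar w\in\mathbb{R}^d$,
\[
2\eta P_i(w_{i+1})\le\|v_i\|^2-\|w_{i+1}\|^2
\qquad\text{and}\qquad
\eta P_i(\bar w)\ge\ip{\bar w}{v_i-w_{i+1}} .
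\]
\end{lemma}

\begin{proof}
Put $v=v_i^j$, $w=w_{i+1}^j$ and $a=\eta g_iI(|w|\le\theta)$. Since $|w|\le\theta$ exactly when $|v|\le\theta$, the rule moves $v$ toward zero by $a$, stopping early only at zero. So $w=0$ or $|v|=|w|+a$, and in both cases $2a|w|\le v^2-w^2$. Also $|v-w|\le a$, so $a|\bar w^j|\ge\bar w^j(v-w)$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substitute $v_i=w_i-\eta h_i$ in the lemma and sum over $i=1,\ldots,T$. As $w_1=0$, the two sums telescope to
\begin{align}
\sum_i\big[\ip{h_i}{w_i}+P_i(w_{i+1})\big]
&\le\frac{\eta}{2}\sum_i\|h_i\|^2-\frac{\|w_{T+1}\|^2}{2\eta},\label{eq:learner}\\
\sum_i\big[\ip{h_i}{\bar w}+P_i(\bar w)\big]
&\ge-\frac{\ip{\bar w}{w_{T+1}}}{\eta}.\label{eq:comparator}
\end{align}
Subtract, and use $2\ip{\bar w}{w_{T+1}}-\|w_{T+1}\|^2\le\|\bar w\|^2$:
\[
\sum_i\big[\ip{h_i}{w_i-\bar w}+P_i(w_{i+1})-P_i(\bar w)\big]
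\le\frac{\eta}{2}\sum_i\|h_i\|^2+\frac{\|\bar w\|^2}{2\eta}.
\]
By Assumption~\ref{as:loss}, $\ip{h_i}{w_i-\bar w}\ge L(w_i,z_i)-L(\bar w,z_i)$ and $\|h_i\|^2\le A\,L(w_i,z_i)+B$. Inserting these and dividing by $T$ gives \eqref{eq:main}.
\end{proof}

\end{document}
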